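# Optimal Weak Recovery at Every Width in High-Dimensional Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral estimators that reach the optimal weak recovery threshold $\alpha_c$ of a Gaussian model with $p$ indices couple $p$ vectors. We ask what can be done with $k$ vectors. The answer is a constant $\alpha_k$, obtained by adding a rank constraint to the variational formula for $\alpha_c$. We show that $\alpha_k d$ samples is the exact threshold for spectral methods with $k\times k$ blocks. Our main result is that $\alpha_k\,d\log(d/k)$ samples is the exact threshold for one-pass learning with $k$ first-layer neurons, optimized over all architectures, losses and adaptive step sizes. We then prove the sharp bound $\alpha_k/\alpha_c\le (p-1)(p+2)/(p(k+1)-2)$. Unless the conditional covariances of the indices share a proper invariant subspace, each neuron up to the $p$-th strictly lowers the number of samples needed to find even one direction.

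## 1 Introduction

In a *multi-index model*, the label sees the covariate only through a few linear projections. One observes $n$ independent pairs
$$x_i\sim\mathsf N(0,I_d),\qquad y_i\sim \mathsf P(\,\cdot\mid W_\star^Tx_i),\tag{1}$$
where $W_\star\in\mathbb R^{d\times p}$ is unknown. Phase retrieval and teacher networks with $p$ hidden units are the standard examples. The first task of a learner is *weak recovery*: finding a vector that correlates with the span of $W_\star$.

When the labels carry no linear information, approximate message passing (AMP) has a sharp threshold for this task at $n=\alpha_cd$ [18]. Defilippis, Dandi, Mergny, Krzakala and Loureiro [4] derived two spectral methods aimed at this threshold. Krzakala, Mergny and Piccolo [9] proved that the symmetric one attains it.

A classical spectral method [10, 11] weights each $x_ix_i^T$ by a number and computes one vector. The methods of [4] use $p\times p$ matrices as weights and compute $p$ interacting vectors. In a neural network these vectors would be first-layer neurons, so we call their number the *width*. Weak recovery asks for only one direction, and it is not obvious that width should matter. This is our question:

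> *How many samples does weak recovery require from a method that keeps only $k$ vectors?*

**Main contributions —** We introduce thresholds $\alpha_1\ge\alpha_2\ge\dots\ge\alpha_p=\alpha_c$ and prove three results.

- Spectral methods of width $k$ have optimal threshold $n=\alpha_kd$ (Theorem 3.1).
- One-pass methods of width $k$ have optimal threshold $n=\alpha_kd\log(d/k)$ (Theorems 3.2 and 3.3). The lower bound assumes no smoothness and no bound on the step size. The update rule may depend arbitrarily on all past labels and pre-activations.
- The worst ratio $\alpha_k/\alpha_c$ is determined for every $k$ and $p$ (Theorem 3.5). A single vector can need $(p+2)/2$ times as many samples as $p$ vectors. The extremal model extends the link $z_1/z_2$, the one non-commuting example in [4].

**Other related works —** Two cases of Theorem 3.1 were known. Kovačević, Zhang and Mondelli [8] found the optimal threshold for scalar weights, which is our $\alpha_1$. They noted that it equals $\alpha_c$ when the conditional covariances commute. In [9] it is shown, under a non-degeneracy condition, that width $p$ reaches $\alpha_c$ and that no width produces an outlier earlier. We use [9] in the proof of Theorem 3.1 only. Montanari and Wang [12] compute Hessian thresholds along gradient descent for given networks, at width one and at large width.

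For one-pass stochastic gradient descent (SGD), the scale $d\log d$ goes back to [17, 3]; see [7] for a comparison with full-batch training. Barzilai and Shamir [2] prove lower bounds for standard SGD on general architectures, up to polylogarithmic factors. The closest work on constants is [1], which uses a limiting ODE to compute the escape time of square-loss SGD on phase retrieval at each width. To our knowledge, the optimal constant at a given width has not been identified before.

We borrow several ideas. That the best online update is a posterior mean is classical in statistical physics [6, 19]. Our algorithm is a matrix-weighted form of Oja's rule [15]. We bound the bias of adaptive choices by a relative entropy, as in [16]. Rank-constrained norms similar to ours appear in quantum information [5].

## 2 Setting and Notations

**Notations —** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated scalar product, and $\|\cdot\|_{\rm op}$ for the operator norm. An *isometry* is a matrix with orthonormal columns. "With high probability" (w.h.p.) refers to $d\to\infty$. The constants $C,c>0$ may change from line to line.

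**The Gaussian multi-index model —** In (1), $W_\star$ is an isometry and $y\in\mathbb R^q$. The integers $p,q$ and the channel $\mathsf P$ are fixed. With $z=W_\star^Tx$, define as in [4]
$$G(y)=\mathbb E[zz^T-I_p\mid y],\qquad \mathcal F(A)=\mathbb E[G(y)AG(y)].$$
We assume that $\mathbb E[z\mid y]=0$ and that $G$ is not almost surely zero. Note that $\mathbb EG=0$ and that $G$ has moments of all orders.

We measure the quality of $W\in\mathbb R^{d\times k}$ in two ways:
$$\mathrm{ov}(W)=\frac{\|W_\star^TW\|^2}{\|W\|^2}\ \le\ \mathrm{ov}^*(W)=\max_{w\in\mathrm{span}(W)\setminus\{0\}}\frac{\|W_\star^Tw\|^2}{\|w\|^2}.$$
Both are set to zero when $W=0$.

**Definition 2.1** (Threshold at width $k$). For $k\ge1$, let $\alpha_k=1/\nu_k$, where
$$\nu_k=\max\big\{\langle A,\mathcal F(A)\rangle:\ A\succeq0,\ \|A\|=1,\ \operatorname{rank}A\le k\big\}.\tag{2}$$

The operator $\mathcal F$ is symmetric and preserves the positive semi-definite cone. By Perron–Frobenius, its norm on symmetric matrices is an eigenvalue with a positive semi-definite eigenmatrix. Hence, for $k\ge p$, $\alpha_k$ is the threshold $\alpha_c$ of [18, 4, 9].

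**Definition 2.2** (Spectral method of width $k$). Let $H$ be a bounded measurable map from labels to symmetric matrices of a fixed size at most $k$, not almost surely zero. Set
$$T_H=\frac1d\sum_{i=1}^nH(y_i)\otimes x_ix_i^T.$$
The estimator $\hat W$ is a top eigenvector of $T_H$, reshaped into a matrix with $d$ rows.

The symmetric method of [4] is the case $H=G(I+G)^{-1}$.

**Definition 2.3** (One-pass method of width $k$). The method has a random seed, independent of the data. It starts from $W_0=U_0R_0$, where $R_0\in\mathbb R^{k\times k}$ is a function of the seed and $U_0$ is an independent uniform $d\times k$ isometry. It updates
$$W_t=W_{t-1}B_t+x_tb_t^T.\tag{3}$$
Here $B_t\in\mathbb R^{k\times k}$ and $b_t\in\mathbb R^k$ are arbitrary measurable functions of the seed and of $(y_s,\,W_{s-1}^Tx_s,\,\|x_s\|)_{s\le t}$. These functions may depend on $d$ and on the channel.

This covers online SGD from Gaussian initialization for every predictor $f_\theta(W^Tx)$ and every loss, with the other layers $\theta$ trained as well. The Gram matrices $W_t^TW_t$ can be computed from the allowed information, so weight decay, normalization and orthogonalization are covered too. Momentum or mini-batch SGD needs one more $d\times k$ buffer and has width $2k$.

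We will use the following result, which does not require $\mathbb E[z\mid y]=0$.

**Lemma 2.4** ([9], Theorems 1.3–1.5 and 1.10). *Let $n/d\to\alpha\in(0,\infty)$.*

*(a) The empirical spectral distribution of $T_H$ converges almost surely to a compactly supported law $\varrho$, with upper edge $\lambda_+$. The eigenvalue $\lambda_{\max}(T_H)$ converges in probability to a constant. If this constant exceeds $\lambda_+$, we say that $T_H$ has an outlier. In that case $\mathrm{ov}(\hat W)\ge c$ w.h.p. for some $c>0$.*

*(b) Suppose that $G\not\equiv0$ and that $I+G(y)\succeq cI$ almost surely. If $\alpha<\alpha_c$, no $H$ of any size gives an outlier. If $\alpha>\alpha_c$, some $H$ of size at most $p$ does.*

## 3 Main Technical Results

### 3.1 Spectral methods

**Theorem 3.1.** *Fix $k$ and let $n/d\to\alpha\in(0,\infty)$.*

1. *If $\alpha>\alpha_k$, some spectral method of width $k$ has an outlier and satisfies $\mathrm{ov}(\hat W)\ge c>0$ w.h.p.*
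2. *If $\alpha<\alpha_k$, no spectral method of width $k$ has an outlier. If moreover $\varrho$ has no atom at $\lambda_+$, then $\mathrm{ov}(\hat W)\to0$ in probability.*

The condition on atoms excludes a top eigenspace of dimension proportional to $d$, which can contain correlated vectors merely because it is large. The proof is in Appendix A.

### 3.2 One-pass methods

**Theorem 3.2** (Lower bound). *There is a constant $C$, depending only on the channel, such that for all $d\ge C$, all $k\le d$, all $n$, and every one-pass method of width $k$,*
$$\mathbb E\,\mathrm{ov}^*(W_n)\le\frac kd\,\exp\Big(\frac{n}{\alpha_kd}+C\sqrt{\log d}\Big).\tag{4}$$

The main difficulty is that the steps can be large. One step may inject noise as large as the current overlap, and the rule may try to keep the lucky noise and discard the rest. A limiting ODE does not describe such rules. In Appendix B we split the overlap into a drift and a noise. The drift has rank at most $k$, so its growth is controlled by (2). Selecting lucky noise requires information about it, and the information revealed by each sample is quadratic in the overlap. This makes the noise negligible.

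To match (4), let $j=\min(k,p)$ and let $A$ be a maximizer in (2). Choose a $p\times j$ isometry $V$ whose range contains that of $A$. Consider the iteration on $\mathbb R^{d\times j}$
$$W_t=W_{t-1}+\frac{\eta_t}{d}\,x_tx_t^TW_{t-1}H(y_t),\qquad H(y)=V^TG(y)V,\tag{5}$$
started from independent $\mathsf N(0,1)$ entries. This is SGD for the loss $-\frac12\langle W^Tx,H(y)W^Tx\rangle$. At width $k$, run $\lfloor k/j\rfloor$ independently initialized copies on the same data.

**Theorem 3.3** (Upper bound). *Let $k=k(d)\le d$, and let $L=L(d)\to\infty$ with $L\le\log d$. Take $\eta_t=1$ for $\lceil\alpha_kd\log(d/k)\rceil$ steps, and then $\eta_t=L^{-1/2}$ for $\lceil Ld\rceil$ steps. The final weights satisfy $\mathrm{ov}^*\to1$ in probability. If $k\le p$, they also satisfy $\mathrm{ov}\to1$.*

The proof is in Appendix C. The two theorems give a sharp transition.

**Corollary 3.4.** *Fix $\varepsilon,\delta\in(0,1)$, let $k\le d^{1-\varepsilon}$, and put $n_k=\alpha_kd\log(d/k)$. With $(1-\delta)n_k$ samples, every one-pass method of width $k$ has $\mathrm{ov}^*\to0$ in probability. With $(1+\delta)n_k$ samples, some such method has $\mathrm{ov}^*\to1$.*

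The improvement from $\alpha_1$ to $\alpha_k$ requires the neurons to interact. Suppose that each neuron follows its own rule of width one, as in a two-layer network with correlation loss and frozen second layer. Then (4) applies to each neuron with $k=1$. With $(1-\delta)\alpha_1d\log d$ samples, only a vanishing fraction of the neurons correlate with $W_\star$, however wide the network is.

### 3.3 Relation between the thresholds

**Theorem 3.5.** *Let $1\le k<p$.*

1. *For every channel,*
$$1\le\frac{\alpha_k}{\alpha_c}\le\frac{(p-1)(p+2)}{p(k+1)-2}.\tag{6}$$
*The link $y=(z_1/z_p,\dots,z_{p-1}/z_p)$ attains the upper bound for all $k$ at once.*
2. *If $\alpha_k=\alpha_{k+1}$, the range of every maximizer in (2) is invariant under $G(y)$ for almost every $y$. In particular, if the matrices $G(y)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^p$, then*
$$\alpha_1>\alpha_2>\dots>\alpha_p=\alpha_c.$$

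In the irreducible case, therefore, the $p\times p$ blocks of [4] cannot be made smaller. The proof is in Appendix D.

## 4 Examples

**Commuting covariances.** If the matrices $G(y)$ are jointly diagonalizable, then $\alpha_1=\alpha_c$ [8], and no fixed width changes the leading constant. For noiseless phase retrieval, the optimal one-pass sample complexity is $\frac12d\log d$. For comparison, the formula of [1] for one neuron with square loss gives $3d\log d$ at the best step size.

**Ratios.** Let $y=(z_1/z_p,\dots,z_{p-1}/z_p)$. The label reveals $u=z/\|z\|$ up to sign, so $G=p\,uu^T-I$. For symmetric $A$ we have
$$\mathbb E(u^TAu)^2=\frac{(\operatorname{Tr}A)^2+2\|A\|^2}{p(p+2)},$$
and therefore
$$\langle A,\mathcal F(A)\rangle=p^2\,\mathbb E(u^TAu)^2-\|A\|^2=\frac{p(\operatorname{Tr}A)^2+(p-2)\|A\|^2}{p+2}.$$
At rank $k\le p$, the maximum of $(\operatorname{Tr}A)^2/\|A\|^2$ is $k$. Hence
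$$\alpha_k=\frac{p+2}{p(k+1)-2},\qquad\alpha_c=\frac1{p-1}.\tag{7}$$
For $z_1/z_2$ this recovers the value $\alpha_c=1$ of [4] and gives $\alpha_1=2$. In one pass, one neuron needs $2d\log d$ samples, while two neurons need $d\log d$.

**Parities on a graph.** Fix a graph on $\{1,\dots,p\}$ with $N\ge1$ edges, clique number $\mathrm{cl}$ and largest adjacency eigenvalue $\lambda\ge1$. The label consists of a uniformly random edge $ab$ together with $s=\operatorname{sign}(z_az_b)$. Then $G=\frac{2s}\pi(e_ae_b^T+e_be_a^T)$, and
$$\langle A,\mathcal F(A)\rangle=\frac8{\pi^2N}\sum_{\text{edges }ab}\big(A_{aa}A_{bb}+A_{ab}^2\big).$$
The sum is at most $\lambda\|A\|^2/2$. Equality holds when $A$ is diagonal with the Perron vector of the graph on its diagonal. For $A=uu^T$ with $\|u\|=1$, the sum is $2\sum_{ab}u_a^2u_b^2$, whose maximum is $1-1/\mathrm{cl}$ by the Motzkin–Straus theorem [13]. Thus
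$$\alpha_c=\frac{\pi^2N}{4\lambda},\qquad\alpha_1=\frac{\pi^2N}{8(1-1/\mathrm{cl})}.$$
A single edge gives the value $\pi^2/4$ of [4]. When $p$ is part of the input, computing the optimal scalar threshold is NP-hard, although $\alpha_c$ only requires an eigenvalue. This use of [13] follows [14].

## 5 Conclusion and Perspectives

The rank of the matrix in the variational formula for $\alpha_c$ is the number of vectors that a method must keep. Restricting it to $k$ gives the exact threshold both for spectral methods and for one-pass learning. The number of samples lost by a narrow method can grow linearly with the number of indices.

Our lower bounds do not cover coordinatewise preconditioners such as Adam, or general algorithms that reuse data. For mini-batch SGD with $k$ neurons, Theorem 3.2 gives the constant $\alpha_{2k}$. We do not know whether large batches can improve on $\alpha_k$. It would also be interesting to find the analogue of (2) for generative exponents larger than two.

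## A Proof of Theorem 3.1 – Spectral Methods

This appendix does not use $\mathbb E[z\mid y]=0$.

Let $j=\min(k,p)$. For a $p\times j$ isometry $V$, let $E_V=\mathrm{span}(W_\star V)\oplus\mathrm{span}(W_\star)^\perp$. Projecting the covariates onto $E_V$ gives a $j$-index model in dimension $d-p+j$, in which $G$ becomes $V^TGV$. Call its threshold $\alpha_c(V)\in(0,\infty]$. Substituting $A=VA'V^T$ in (2) gives
$$\alpha_k=\min_V\alpha_c(V).\tag{8}$$

Let $T_H^V$ be the compression of $T_H$ to the matrices whose columns lie in $E_V$. Up to a factor $1+o(1)$, it is the spectral matrix of the projected model. By interlacing, it has the same limiting law $\varrho$ as $T_H$. If $W$ has at most $k$ columns, then $W_\star^TW$ has rank at most $j$, so the columns of $W$ lie in some $E_V$. Therefore
$$\lambda_{\max}(T_H)=\max_V\lambda_{\max}(T_H^V).\tag{9}$$

We use two further facts.

- If the label takes finitely many values, then $I+G(y)\succeq cI$. Indeed, $z$ has a density conditionally on any event of positive probability.
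- The bit $s=\operatorname{sign}(\|z\|^2-\mathrm{median}(\chi_p^2))$ satisfies $\mathbb Es=0$ and $\mathbb E[zz^T-I\mid s]=c_0sI$, with $c_0>0$.

### A.1 Above the threshold

Take $V$ attaining (8). Along refining finite partitions that generate the Borel sets of $\mathbb R^q$, the conditional expectations of $G$ converge to $G$ in $L^2$. We may therefore replace $y$ by its cell in a finite partition and keep $\alpha>\alpha_c(V)$.

By Lemma 2.4(b), some $H$ of size at most $j$ gives an outlier for $T_H^V$. By (9), $T_H$ also has an outlier. Lemma 2.4(a) then gives the overlap.

### A.2 No outlier below the threshold

Changing $H$ uniformly by $\varepsilon$ moves every eigenvalue of $T_H$ by at most $C\varepsilon$ w.h.p., and so moves $\lambda_+$ by at most $C\varepsilon$. It thus suffices to treat maps $H$ with finitely many values.

Replace the label by the value of $H$. This does not increase $\nu_k$, by Jensen's inequality applied to
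$$\langle A,\mathcal F(A)\rangle=\mathbb E\|A^{1/2}GA^{1/2}\|^2.$$
Then append the bit $s$ to the label, independently with a small probability $\delta$. This raises $\nu_k$ by at most $C\delta$, so $\alpha\nu_k<1$ still holds. It also ensures that $V^TGV\not\equiv0$ for every $V$. Neither operation changes $T_H$.

By (8) and Lemma 2.4(b), $\lambda_{\max}(T_H^V)\to\lambda_+$ for each fixed $V$. The map $V\mapsto\lambda_{\max}(T_H^V)$ is $2\|T_H\|_{\rm op}$-Lipschitz on a compact set that does not depend on $d$. Also $\|T_H\|_{\rm op}\le C$ w.h.p. A finite net and (9) give $\lambda_{\max}(T_H)\to\lambda_+$.

### A.3 No overlap below the threshold

We show that a correlated top eigenvector would create an outlier in a slightly enlarged model.

Consider the channel that outputs $(y,0)$ with probability $1-\delta$ and $(0,s)$ with probability $\delta$. Draw $\lceil(n+d^{2/3})/(1-\delta)\rceil$ samples from it. For this model, the product of the sample ratio and $\nu_k$ is
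$$\alpha\nu_k+\frac{\alpha\delta c_0^2}{1-\delta}.$$
Fix $\delta>0$ so small that this is less than one. Then A.2 applies to the enlarged model.

Use the weight $H(y)$ on samples of the first kind and the weight $tsI$ on samples of the second kind, with $t\ge0$. Write the resulting matrix as $T'+tS$. W.h.p. there are between $n$ and $n+2d^{2/3}$ samples of the first kind, so $T'$ has limiting law $\varrho$.

Build $T_H$ and its unit top eigenvector $\hat W$ from the first $n$ samples of the first kind. Given the kinds, the remaining samples are independent of $\hat W$. Evaluating the quadratic form at $\hat W$ and using the law of large numbers gives
$$\lambda_{\max}(T'+tS)\ge\lambda_++t\,\frac{\alpha\delta c_0}{1-\delta}\,\mathrm{ov}(\hat W)-o_{\mathbb P}(1).\tag{10}$$

Let $T'_\perp,S_\perp$ be the compressions to matrices with columns orthogonal to $W_\star$. By A.2 and interlacing,
$$\lambda_{\max}(T'+tS)=\lambda_{\max}(T'_\perp+tS_\perp)+o_{\mathbb P}(1),\qquad\lambda_{\max}(T'_\perp)\to\lambda_+.$$
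Given $\varepsilon>0$, choose $\gamma>0$ with $\varrho([\lambda_+-\gamma,\lambda_+])<\varepsilon$. Let $\Pi$ be the spectral projector of $T'_\perp$ on $[\lambda_+-\gamma,\infty)$. W.h.p. the columns of the matrices in its range span a space of dimension at most $\varepsilon k^2d$.

Given the kinds, this space is independent of $S_\perp$. Moreover, the signs in $S_\perp$ are centered and independent of the projected covariates. Standard Gaussian covariance bounds therefore give $\|\Pi S_\perp\Pi\|_{\rm op}\le C\sqrt\varepsilon$ and $\|S_\perp\|_{\rm op}\le C$ w.h.p. For a unit vector $w$ with $a=\|w-\Pi w\|$, we get
$$\begin{aligned}w^T(T'_\perp+tS_\perp)w&\le\lambda_++o_{\mathbb P}(1)-\gamma a^2+Ct(\sqrt\varepsilon+a)\\&\le\lambda_++o_{\mathbb P}(1)+Ct\sqrt\varepsilon+Ct^2/\gamma.\end{aligned}$$
Comparing with (10) for $t>0$ gives $\mathrm{ov}(\hat W)\le C\sqrt\varepsilon+Ct/\gamma+o_{\mathbb P}(1)$. Let $t\to0$ and then $\varepsilon\to0$. ∎

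## B Proof of Theorem 3.2 – One-Pass Lower Bound

We may assume that $k\le d/\log d$ and $n\le\alpha_1d\log d$, since otherwise the right side of (4) is at least one. We condition on the seed. All constants depend only on the channel, and $d$ is large. Put
$$m=d-k,\qquad\beta=\frac{2\log d}{\sqrt m},\qquad\kappa=\frac1{\log^4d},\qquad\sigma=\frac{k\log^4d}{d}.$$

### B.1 Reduction to orthonormal frames

We construct isometries $U_t$ such that $W_t=U_tR_t$. Given $U_{t-1}$, define the *observation* $\omega_t=(y_t,h_t,r_t)$ and the unit vector $u_t$ by
$$h_t=U_{t-1}^Tx_t,\qquad r_t=\|x_t-U_{t-1}h_t\|,\qquad u_t=(x_t-U_{t-1}h_t)/r_t.$$
Then (3) reads
$$W_t=[U_{t-1},u_t]\begin{pmatrix}R_{t-1}B_t+h_tb_t^T\\ r_tb_t^T\end{pmatrix}.$$
Factor the last matrix measurably as $O_tR_t$, where $O_t$ is a $(k+1)\times k$ isometry. Set $U_t=[U_{t-1},u_t]O_t$.

We have $W_{t-1}^Tx_t=R_{t-1}^Th_t$ and $\|x_t\|^2=\|h_t\|^2+r_t^2$. By induction, $O_t$ and $R_t$ are deterministic functions of $\omega_1,\dots,\omega_t$. The overlap $M_t=W_\star^TU_t\in\mathbb R^{p\times k}$ satisfies
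$$M_t=[M_{t-1},\ \xi_t/r_t]\,O_t,\qquad\xi_t=z_t-M_{t-1}h_t,\tag{11}$$
and $\mathrm{ov}^*(W_t)\le\min(1,\|M_t\|^2)$.

### B.2 One step

Fix a frame $U$ whose overlap satisfies $\|M\|^2\le\kappa$, and drop the time index.

The vector $x-Uh$ is standard Gaussian in $\mathrm{span}(U)^\perp$ and independent of $h$. Hence
$$\xi=(I-MM^T)^{1/2}\xi',\qquad r^2=\|\xi'\|^2+\chi^2_{m-p}.$$
Here $\xi'\sim\mathsf N(0,I_p)$ is independent of $h$, and the $\chi^2$ variable is independent of $(y,h,\xi')$. In particular, the law of $(\omega,\xi)$ depends on $U$ only through $M$.

Let $\mathsf P_M$ be the law of $\omega$. Let $\mathsf Q$ be the product of the laws of $y$, $h$ and $r$, which does not depend on $M$. Define the truncated increment and its conditional mean by
$$\tilde\xi=\xi\,\mathbf 1_{\|\xi\|\le\log d},\qquad v=\frac{\tilde\xi}{\max(r,\sqrt m/2)},\qquad\mu=\mathbb E[v\mid\omega].$$
Then $\|v\|\le\beta$ and $\mathbb P(v\ne\xi/r)\le d^{-10}$.

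**Lemma B.1.** *If $\|M\|^2\le\kappa$, then*
$$\mathrm{KL}(\mathsf P_M\,\|\,\mathsf Q)\le C\big(\|M\|^4+1/d\big),\tag{12}$$
$$\big\|m\,\mathbb E[\mu\mu^T]-\mathcal F(MM^T)\big\|\le\frac C{\log d}\big(\|M\|^2+\sigma\big).\tag{13}$$

*Proof.* **Information in $r$.** Write $\mathsf I$ for mutual information. Given $\xi'$, the radius $r$ is independent of $(y,h)$. The differential entropy of $\chi^2_m$ is $\frac12\log(4\pi em)+O(1/m)$. The quantity $\mathsf I(r;\xi')$ is the difference of the entropies of $\chi^2_m$ and $\chi^2_{m-p}$. Therefore
$$\mathsf I(r;\,y,h,\xi')=\mathsf I(r;\xi')\le C/d.\tag{14}$$

**Information in $h$.** Let $\mathbb P_0$ be the law under which $(z,y)$ is unchanged and $h\sim\mathsf N(0,I_k)$ is independent of it. The true law of $(z,y,h)$ has a density $\Lambda(z,h)$ with respect to $\mathbb P_0$. Use singular vector coordinates for $M$, which has at most $p$ singular values $s_a$. Mehler's formula gives
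$$\Lambda=\prod_a\sum_{l\ge0}s_a^l\,\psi_l(z_a)\psi_l(h_a),$$
where the $\psi_l$ are the orthonormal Hermite polynomials. Hypercontractivity gives $\|\psi_l\|_{L^4}\le3^{l/2}$. It follows that
$$\Lambda=1+z^TMh+\Delta,\qquad\|\Delta\|_{L^4(\mathbb P_0)}\le C\|M\|^2.$$
Since $\mathbb E[z\mid y]=0$, the density of $(y,h)$ is
$$\ell=\mathbb E_0[\Lambda\mid y,h]=1+\mathbb E_0[\Delta\mid y,h].$$
Thus $\mathsf I(y;h)\le\mathbb E_0(\ell-1)^2\le C\|M\|^4$. Because $h$ and $r$ are independent,
$$\mathrm{KL}(\mathsf P_M\|\mathsf Q)=\mathsf I(y;h)+\mathsf I(y;r\mid h).$$
With (14), this proves (12).

**The conditional mean.** We approximate $\sqrt m\,\mu$ in three steps.

First, we remove $r$ and the truncation. The factor $\sqrt m/\max(r,\sqrt m/2)$ differs from one by $O(d^{-1/2})$ in $L^2$. Pinsker's inequality gives
$$\mathbb E\big\|\mathbb E[\tilde\xi\mid\omega]-\mathbb E[\tilde\xi\mid y,h]\big\|^2\le2\log^2d\cdot\mathsf I(r;\xi'\mid y,h).$$
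Also $\mathbb E\|\xi-\tilde\xi\|^2\le1/d$. Using (14), we obtain
$$\mathbb E\big\|\sqrt m\,\mu-\mathbb E[\xi\mid y,h]\big\|^2\le C\log^2d/d.$$

Second, let
$$D=\mathbb E[\xi\mid y,h]-GMh=\mathbb E[z\mid y,h]-(I+G)Mh.$$
By Bayes' rule and the expansion of $\Lambda$,
$$\ell D=\mathbb E_0[z\Delta\mid y,h]-(\ell-1)(I+G)Mh.$$
Hölder's inequality gives $\mathbb E_0\|\ell D\|^2\le C\|M\|^4$. Hence
$$\mathbb E\big[\|D\|^2;\ \ell\ge\tfrac12\big]\le2\,\mathbb E_0\|\ell D\|^2\le C\|M\|^4.$$
The remaining event has probability at most $\mathbb P_0(\ell<\frac12)\le16\,\mathbb E_0(\ell-1)^4\le C\|M\|^8$. Since $\mathbb E\|D\|^4\le C$, Cauchy–Schwarz gives $\mathbb E\|D\|^2\le C\|M\|^4$.

Third, write $h=M^Tz+(I-M^TM)^{1/2}g$, where $g\sim\mathsf N(0,I_k)$ is independent of $(z,y)$. Then $\mathbb E\|GM(h-g)\|^2\le C\|M\|^4$.

Altogether,
$$\sqrt m\,\mu=GMg+e,\qquad\mathbb E\|e\|^2\le C\big(\|M\|^4+\log^2d/d\big).$$
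The vector $GMg$ has second moment matrix $\mathcal F(MM^T)$. The left side of (13) is therefore at most
$$C\Big(\|M\|^3+\frac{\|M\|\log d}{\sqrt d}+\frac{\log^2d}d\Big).$$
Finally, use $\|M\|\le\log^{-2}d$ and $\|M\|\log d/\sqrt d\le\|M\|^2/\log d+\log^3d/d$. ∎

### B.3 Drift and noise

We now work with a truncated and stopped version of (11), whose law we call $\mathbb P$.

- Replace $M_0$ by zero if $\|M_0\|^2>k\beta^2$. This has probability at most $d^{-10}$, since each column of $U_0$ is uniform on the sphere.
- Set $M_t=[M_{t-1},v_t]O_t$, and let $\tau$ be the first time at which $\|M_t\|^2>\kappa$.
- For $t\le\tau$, draw $(\omega_t,v_t)$ as in B.2 with $M=M_{t-1}$, and let $\mu_t$ be the corresponding conditional mean.
- For $t>\tau$, draw $\omega_t\sim\mathsf Q$ and set $v_t=\mu_t=0$.

This process can be coupled to agree with (11) up to time $n\wedge\tau$, except with probability $(n+1)d^{-10}$. On $\{\tau\le n\}$ we have $1\le\|M_\tau\|^2/\kappa$. Hence
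$$\mathbb E\,\mathrm{ov}^*(W_n)\le\kappa^{-1}\,\mathbb E\|M_{n\wedge\tau}\|^2+d^{-8}.\tag{15}$$

Decompose $M_t=\bar M_t+N_t$, where $\bar M_0=M_0$, $N_0=0$, and
$$\bar M_t=[\bar M_{t-1},\mu_t]O_t,\qquad N_t=[N_{t-1},v_t-\mu_t]O_t.$$
Let $\Sigma_t=\bar M_t\bar M_t^T$. Since $O_tO_t^T\preceq I$, every trajectory satisfies
$$\operatorname{rank}\Sigma_t\le k,\qquad0\preceq\Sigma_t\preceq\Sigma_{t-1}+\mu_t\mu_t^T.\tag{16}$$
We track the potential $\Phi_t=(\|\Sigma_t\|^2+\sigma^2)^{1/2}$ and the noise through the finite quantities
$$a_t=\max_{s\le t}\mathbb E\,\Phi_{s\wedge\tau},\qquad e_t=\mathbb E\max_{s\le t}\|N_s\|^2.$$
Note that $a_t\ge\sigma$ and $a_0\le2\sigma$. Since $\|\bar M_t\|^2=\operatorname{Tr}\Sigma_t\le\sqrt p\,\Phi_t$,
$$\mathbb E\|M_{s\wedge\tau}\|^2\le C(a_t+e_t)\qquad\text{for }s\le t.\tag{17}$$

**Lemma B.2.** *For all $t\le n$, we have $e_t\le Ca_t/\log d$.*

*Proof.* Fix a version of the conditional law of $v$ given $(M,\omega)$ that is supported in the ball of radius $\beta$. Let $\mu$ be its mean. Define a reference law $\mathbb Q$ in which each $\omega_t$ is drawn from $\mathsf Q$, independently of the past. The law of $M_0$, and the conditional law of $v_t$ given $\omega_t$ and the past, are the same as under $\mathbb P$.

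Let $\mathbb P_t,\mathbb Q_t$ be the laws of the trajectories up to time $t$. The chain rule, (12) and (17) give
$$\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)=\sum_{s=1}^t\mathbb E\big[\mathrm{KL}(\mathsf P_{M_{s-1}}\|\mathsf Q);\ s\le\tau\big]\le Cn\big(\kappa(a_t+e_t)+1/d\big).\tag{18}$$

Unrolling the recursion for the noise gives
$$N_t=[v_1-\mu_1,\dots,v_t-\mu_t]\,K_t,$$
where $K_t\in\mathbb R^{t\times k}$ depends only on the observations and $\|K_t\|_{\rm op}\le1$.

Under $\mathbb Q$, all the observations can be sampled first. Conditionally on them, $K_t$ is deterministic and the $v_s-\mu_s$ are still martingale differences. Hoeffding's lemma gives, for every $\Theta\in\mathbb R^{p\times k}$,
$$\mathbb E_{\mathbb Q}\,e^{\langle\Theta,N_t\rangle}\le e^{\beta^2\|\Theta\|^2/2}.$$
Average over $\Theta$ with independent $\mathsf N(0,1/(2\beta^2))$ entries. This yields
$$\mathbb E_{\mathbb Q}\,e^{\|N_t\|^2/(4\beta^2)}\le2^{pk/2}.$$

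Now apply the entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)+\log\mathbb E_{\mathbb Q}e^f$ to $f=\max_{s\le t}\|N_s\|^2/(4\beta^2)$. With (18) and $\beta^2n\kappa\le C/\log d$, we get
$$e_t\le4\beta^2\big(\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)+pk+\log(n+1)\big)\le\frac C{\log d}\,(a_t+e_t+\sigma).$$
Since $\sigma\le a_t$, the claim follows. ∎

### B.4 Growth of the drift

Work on $\{t\le\tau\}$, and write $M,\bar M,N,\Sigma,\Phi$ for the values at time $t-1$. The Frobenius norm is monotone on the positive semi-definite cone. By (16) and the concavity of the square root,
$$\Phi_t-\Phi\le\frac{\mu_t^T\Sigma\mu_t}\Phi+\frac{\|\mu_t\|^4}{2\Phi}\le\frac{\mu_t^T\Sigma\mu_t}\Phi+\frac{\beta^2}{2\sigma}\|\mu_t\|^2.$$
Since $\beta^2/\sigma\le C/\log^2d$ and $\|\Sigma\|\le\Phi$, (13) gives
$$m\,\mathbb E[\Phi_t-\Phi\mid\text{past}]\le\frac{\langle\Sigma,\mathcal F(MM^T)\rangle}\Phi+\frac C{\log d}\big(\|M\|^2+\sigma\big).$$

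Put $\theta=(\log d)^{-1/2}$. Then
$$\|MM^T-\Sigma\|\le2\|\bar M\|\|N\|+\|N\|^2\le\theta\|\bar M\|^2+2\theta^{-1}\|N\|^2.$$
The rank constraint in (16) gives
$$\langle\Sigma,\mathcal F(\Sigma)\rangle\le\nu_k\|\Sigma\|^2\le\nu_k\Phi^2.$$
Combining the last three displays,
$$m\,\mathbb E[\Phi_t-\Phi\mid\text{past}]\le(\nu_k+C\theta)\Phi+C\theta^{-1}\|N\|^2.$$

Take expectations and use $e_{t-1}\le C\theta^2a_{t-1}$ from Lemma B.2. This gives
$$a_t\le\Big(1+\frac{\nu_k+C\theta}m\Big)a_{t-1}.$$
Our restrictions on $k$ and $n$ imply $n/m\le n/d+C\le C\log d$. Therefore
$$a_n\le2\sigma\exp\big(\nu_kn/d+C\sqrt{\log d}\big).$$
Now (4) follows from (15), (17) and Lemma B.2, because powers of $\log d$ are absorbed by $e^{C\sqrt{\log d}}$. ∎

## C Proof of Theorem 3.3 – One-Pass Upper Bound

Let $n=O(d\log d)$ be the total number of steps. Since $j\le p$, all constants below are uniform in $k$.

By (8) and the choice of $V$, the operator $\mathcal F_H(Q)=\mathbb E[HQH]$ has norm $\nu_k$ on symmetric $j\times j$ matrices. The operator $\mathcal K(M)=\mathbb E[GMH]$ on $\mathbb R^{p\times j}$ is symmetric. Let $\rho$ be its largest eigenvalue and $E$ a corresponding unit eigenvector. Testing against the unit matrix $AV$ gives
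$$\rho\ge\langle AV,\mathcal K(AV)\rangle=\langle A,\mathcal F(A)\rangle=\nu_k.$$

### C.1 Second moments

Run (5) from any square-integrable $W_0$ independent of the data. Write $W_t=W_\star M_t+Y_t$ and $x=W_\star z+x'$, with $Y_t$ and $x'$ orthogonal to $W_\star$. The vector $x'$ is independent of $(z,y)$. With $h=M^Tz+Y^Tx'$, one step is
$$M^+=M+\frac\eta d\,zh^TH,\qquad Y^+=Y+\frac\eta d\,x'h^TH.$$
Average over the new sample and use $\mathbb EH=0$. This gives
$$\begin{aligned}
\mathbb EM^+&=M+\tfrac\eta d\,\mathcal K(M),\\
\mathbb E\|M^+\|^2&\le\big(1+\tfrac{2\eta\rho}d\big)\|M\|^2+\tfrac{C\eta^2}{d^2}\big(\|M\|^2+\|Y\|^2\big),\\
\mathbb E\,Y^{+T}Y^+&=Y^TY+\tfrac{\eta^2}{d^2}\Big((d-p+2)\,\mathcal F_H(Y^TY)+(d-p)\,\mathbb E[HM^Tzz^TMH]\Big).
\end{aligned}$$
Define
$$\Gamma_t=\prod_{s\le t}\Big(1+\frac{\eta_s\rho}d\Big),\qquad f_t=\frac{\mathbb E\|M_t\|^2}{\Gamma_t^2},\qquad q_t=\frac{\|\mathbb E\,Y_t^TY_t\|}{\Gamma_t^2}.$$
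Since $\eta_t^2\nu_k\le\eta_t\rho$, there is a constant $C_1$ such that
$$\begin{aligned}
f_t&\le f_{t-1}+\frac{C_1\eta_t^2}{d^2}(f_{t-1}+q_{t-1}),\\
q_t&\le\Big(1-\frac{\eta_t\rho}d+\frac{C_1}{d^2}\Big)q_{t-1}+\frac{C_1\eta_t^2}d\,f_{t-1}.
\end{aligned}$$
Consequently $F_t=f_t+C_1q_t/(\rho d)$ satisfies $F_t\le(1+C/d^2)F_{t-1}$. Hence
$$\max_{t\le n}f_t\le(1+o(1))F_0.\tag{19}$$
Put $S_t=d^{-1}\sum_{t<s\le n}\eta_s$. Unrolling the recursion for $q_t$ with our step sizes gives
$$\begin{aligned}q_n&\le Cq_0e^{-\rho S_0}+CF_0\sum_{t\le n}\frac{\eta_t^2}d\,e^{-\rho S_t}\\&\le C\Big(\frac kd\,q_0+F_0\Big)e^{-\rho\sqrt L}+\frac{CF_0}{\sqrt L}.\end{aligned}\tag{20}$$

### C.2 The signal does not vanish

Given the data, $J(W_0)=\langle E,M_n\rangle/\Gamma_n$ is a linear function of $W_0$. For the start $W_0=W_\star E$ we have $\mathbb EJ=1$, and (19) gives $\mathbb EJ^2\le1+o(1)$. Hence
$$J(W_\star E)\to1\quad\text{in probability.}$$

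Let $W_0^{(1)},\dots,W_0^{(R)}$ be the Gaussian starts, where $R=\lfloor k/j\rfloor$. The numbers $\gamma_i=\langle W_\star E,W_0^{(i)}\rangle$ are independent standard Gaussians. For the analysis only, consider the start
$$W_0=\frac1{\|\gamma\|\sqrt R}\sum_i\gamma_iW_0^{(i)}=\frac{\|\gamma\|}{\sqrt R}\,W_\star E+\frac1{\sqrt R}\,Z.$$
Here $Z$ is standard Gaussian in the orthogonal complement of $W_\star E$ in $\mathbb R^{d\times j}$, and is independent of $\gamma$. By linearity, the columns of the resulting $W_n$ lie in the span of the final weights of the algorithm. If $R=1$, then $W_n$ equals these weights up to sign.

For this start, $F_0\le C$ and $q_0\le Cd/k$. By (20), $\|Y_n\|/\Gamma_n\to0$ in probability.

Given the data and $\gamma$, the variable $J(W_0)$ is the sum of
$$a=\frac{\|\gamma\|}{\sqrt R}\,J(W_\star E)$$
and a centered Gaussian. At distance at least $|a|/2$ from its mean, any Gaussian density is at most $C/|a|$. For every $\delta>0$, the conditional probability that $|J(W_0)|\le\delta$ is therefore at most $C\delta/|a|$.

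The variables $1/|a|$ are tight as $d\to\infty$, uniformly in $R$. So $\Gamma_n/\|M_n\|\le1/|J(W_0)|$ is tight as well. It follows that $\|Y_n\|/\|M_n\|\to0$ in probability, which means that $\mathrm{ov}(W_n)\to1$. This proves both claims. ∎

## D Proof of Theorem 3.5

**Part 1.** The lower bound in (6) is immediate from (2).

Let $P$ be the orthogonal projector onto a uniformly random $k$-dimensional subspace of $\mathbb R^p$. Orthogonal invariance gives
$$\mathbb E[P_{ab}P_{ce}]=s\,\delta_{ab}\delta_{ce}+t\,(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})$$
for some numbers $s,t$. The identities $(\operatorname{Tr}P)^2=k^2$ and $\operatorname{Tr}P^2=k$ determine them:
$$t=\frac{k(p-k)}{p(p-1)(p+2)},\qquad s+t=\frac kp-pt.$$
Thus, for every symmetric matrix $X$,
$$\mathbb E\operatorname{Tr}(PXPX)=\Big(\frac kp-pt\Big)\|X\|^2+t(\operatorname{Tr}X)^2.$$
Since $0\le(\operatorname{Tr}X)^2\le p\|X\|^2$,
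$$\Big(\frac kp-pt\Big)\|X\|^2\le\mathbb E\operatorname{Tr}(PXPX)\le\frac kp\|X\|^2.\tag{21}$$

Let $A$ attain $\nu_p$, and set $A_P=A^{1/2}PA^{1/2}$. This matrix is positive semi-definite and has rank at most $k$, so $\langle A_P,\mathcal F(A_P)\rangle\le\nu_k\|A_P\|^2$. Average this inequality over $P$. On the left, apply the lower bound of (21) with $X=A^{1/2}G(y)A^{1/2}$. On the right, apply the upper bound with $X=A$. The result is
$$\Big(\frac kp-pt\Big)\nu_p\le\frac kp\,\nu_k,\qquad\text{that is,}\qquad\frac{\nu_k}{\nu_p}\ge\frac{p(k+1)-2}{(p-1)(p+2)}.$$
Equality for the ratio link is (7).

**Part 2.** Let $A$ attain $\nu_k=\nu_{k+1}$, and let $w\in\ker A$ be a unit vector. For $\varepsilon>0$, the matrix $A_\varepsilon=A+\varepsilon ww^T$ has rank at most $k+1$ and squared norm $1+\varepsilon^2$. Hence
$$\nu_k+2\varepsilon\,\mathbb E\|A^{1/2}G(y)w\|^2\le\langle A_\varepsilon,\mathcal F(A_\varepsilon)\rangle\le\nu_k(1+\varepsilon^2).$$
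Letting $\varepsilon\to0$ gives $A^{1/2}G(y)w=0$ almost surely. Applying this to a basis of $\ker A$ shows that $\ker A$ is invariant under $G(y)$. Since $G(y)$ is symmetric, the range of $A$ is invariant too. Its dimension is between $1$ and $k<p$. ∎
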